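\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\eq}{eq}

\title{\Large Statistical limits of sequence multi-index models and deep attention networks:\\ Arbitrary sequence lengths, noiseless labels and exact-recovery thresholds}
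\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayes-optimal learning of sequence multi-index models, a class that contains deep attention networks with low-rank weights. Troiani, Cui, Dandi, Krzakala and Zdeborov\'a characterized the optimal errors in large dimension $D$ for a fixed sequence length, a fixed smooth link and a number of samples proportional to $D$, with label noise removed only after the limit. We prove a replica formula for an arbitrary channel acting jointly on the indices of all the tokens, under a single bound on how informative this channel is. The number of tokens is unrestricted, and the channel need not be smooth, noisy, separable or self-averaging. We deduce the optimal estimation and prediction errors, without side information, for sequences of growing length. We also obtain them for exactly noiseless analytic links, up to an explicit critical sample complexity beyond which the variational problem has no maximizer. Finally, for orthonormal weights and any small amount of side information, we determine which directions noiseless labels reveal exactly. For $L\ge2$ rank-one attention layers and $M\ge2$ tokens, all layers are recovered at $L/M$ samples per dimension if $L\le M$. If $L>M$, the last layer is recovered at $1$ and all the others at $(L-1)/(M-1)$.
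\end{abstract}

\section{Introduction}

Attention networks are designed for long sequences, while their exact high-dimensional theory has mostly been developed for short ones. A common framework for this theory is the \emph{sequence multi-index} (SMI) model of \citet{cui2024phase} and \citet{cui2024narrow}. It assigns to a sequence $x\in\R^{D\times M}$ of $M$ tokens the label
\begin{equation}\label{eq:SMI}
y=g\Big(\frac{Wx}{\sqrt D}\Big)+\sqrt\Delta\,\xi ,
\end{equation}
with weights $W\in\R^{P\times D}$, a link $g:\R^{P\times M}\to\R^K$ and standard Gaussian noise $\xi$.

\citet{troiani2025} observed that a network of $L$ tied self-attention layers, with weights $w_1,\dots,w_L$ and skip connections of strength $c$, is of this form. Stack the $w_l$ into $W$, set $z_l=w_lx/\sqrt D$, and let $\sigma$ be the row-wise softmax. The link is
\begin{equation}\label{eq:attention}
g(z)=\sigma(p^\top p),\quad p=z_LB^{L-1},\qquad B^0=I_M,\quad B^l=B^{l-1}\big[cI_M+\sigma\big((z_lB^{l-1})^\top z_lB^{l-1}\big)\big].
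\end{equation}
Their main statistical result \citep[Theorem 2.1]{troiani2025} expresses the optimal errors attainable from $N$ samples through a variational problem over $P\times P$ matrices.

That result has two limitations. First, $M$, $K$, $N/D$ and the bounded $\mathcal C^2$ link stay fixed as $D\to\infty$. The proof flattens the sequence into a multi-index model with $PM$ indices, so it gives no control when $M$ grows. Second, the attention model is noiseless, whereas the proof assumes $\Delta>0$ and lets $\Delta\to0$ afterwards. The order of the limits is a real question, because one noiseless real label carries infinite information. We address both limitations with one theorem.

\paragraph{Viewing the dataset as a single channel --}
Gather the $n=NM$ training tokens in a matrix $X\in\R^{D\times n}$ and all the labels in $Y$. Then $Y$ is the output of one random map applied to the $P\times n$ matrix $WX$. The division of the tokens into sequences is only a property of this map. We prove the replica formula for general maps, with estimates that do not depend on $n$.

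\paragraph{Main contributions --}
\begin{itemize}
\item We determine the free entropy for every channel satisfying one information bound, Assumption~\ref{as:info}, whose exponent cannot be improved (Theorem~\ref{thm:main}). The numbers $N$ and $M$ are arbitrary. The dataset may be a single sequence, and $M$ may be much larger than $D$.
\item We obtain the optimal prediction and estimation errors of SMI models with bounded measurable links that may depend on $D$ (Theorem~\ref{thm:errors}). The length $M$ is unrestricted for orthonormal weights, and is $o(D)$ for Gaussian weights. The same formulas hold at $\Delta=0$ for a fixed analytic link, below a critical sample complexity $\alpha_c$.
\item For noiseless analytic links we identify the subspace of directions that can be recovered with vanishing error (Theorem~\ref{thm:exact}). For rank-one attention of any depth this gives closed-form thresholds for each layer (Corollary~\ref{cor:attention}).
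\end{itemize}

\subsection*{Further related works}

\paragraph{Separable channels --}
\citet{barbier2019} proved the replica formula for $P=M=1$, with noisy or discrete labels, by the adaptive interpolation method of \citet{barbiermacris}. \citet{aubin2018} treated $M=1$ and fixed $P$ under a technical hypothesis. They note in a later version that it can be circumvented by subsequent methods, including those of \citet{reeves2020}. Their formula underlies the proof in \citet{troiani2025} and recent analyses such as \citet{defilippis2026}. These replica formulas allow general product priors, which we do not consider, but they require a fixed channel applied separately to each sample.

\paragraph{Non-separable channels --}
For $P=1$, \citet{reeves2017} postulated a potential for general channels and asked for conditions under which it is exact. Theorem~\ref{thm:main} gives a sufficient condition for one Gaussian matrix and a rotation-invariant prior. Proofs are available for particular non-separable structures, such as spiked matrices with generative priors \citep{aubin2019} and multi-layer generalized linear models \citep{chenxia}. We are not aware of an earlier proof for general channels, or of one that is uniform in the sequence length.

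\paragraph{Noiseless labels --}
Dimension counts govern noiseless compressed sensing \citep{wuverdu}. Full-recovery thresholds have been read off replica potentials for phase retrieval \citep{maillard2020} and for a softmax layer of extensive rank \citep{boncoraglio2025}. Our condition over subspaces is analogous to the finiteness criterion for Brascamp--Lieb inequalities \citep{bcct}. The greedy selection along a flag in Lemma~\ref{lem:density} is modelled on the proof of that criterion.

\section{Fundamental limits at arbitrary sequence length}

\subsection{Bayes-optimal learning through a general channel}

The matrix $X\in\R^{D\times n}$ has independent standard Gaussian entries. The weights are independent of $X$. Under the \emph{Gaussian prior} their entries are independent standard Gaussians. Under the \emph{orthonormal prior}, $W$ is uniform subject to $WW^\top=DI_P$. In both cases we put
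\[
\Gamma=WW^\top/D,\qquad U=(WW^\top)^{-1/2}W,\qquad Z=UX .
\]
Then $U$ is a uniform matrix with orthonormal rows, $Z\in\R^{P\times n}$ is standard Gaussian, the variables $\Gamma,U,Z$ are independent, and $WX/\sqrt D=\Gamma^{1/2}Z$.

A \emph{channel} is a measurable map
\[
Y=\mathsf Y(Z,\chi)
\]
into a standard Borel space, where $\chi$ is independent of $(U,X)$. For the model \eqref{eq:SMI}, $\chi$ consists of $\Gamma$ and the label noise. The statistician knows the model and observes $(X,Y)$.

We write $\gamma$ for the standard Gaussian measure on any space, $\zeta$ for a fresh standard Gaussian array, $\|\cdot\|$ for the Frobenius norm, and $\cI$ for mutual information. A scalar in a matrix expression stands for that multiple of the identity.

\paragraph{Asymptotic limit --}
We let $D\to\infty$ with $P$ fixed. Everything else, including $n$ and the channel, may depend on $D$.

\paragraph{Methodology --}
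We use the interpolating family of \citet{barbier2019}. Two tools are taken from \citet{reeves2020}: order-preserving interpolation paths, and a bound on overlap fluctuations in terms of free-entropy fluctuations. Since $UU^\top=I_P$ exactly, the derivative along the interpolation involves only the score of the smoothed channel, and this can be bounded independently of $n$.

Three further steps are needed. We remove the smoothing by comparing the model with the same channel in a slightly smaller dimension. We dispense with self-averaging by conditioning on a suitable set of indices. We remove side information from the error formulas by comparison with a slightly larger dimension.

\subsection{Statistical limits: free entropy and optimal errors}

Our hypothesis limits how much the law of the labels can concentrate when the indices are known up to Gaussian noise of covariance $\Sigma$.

\begin{assumption}\label{as:info}
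There are constants $\kappa>0$ and $\beta\in[0,1)$, probability measures $\nu=\nu_D$, and sets $\cA=\cA_D$ with $\PP((Z,\chi)\in\cA)\to1$, such that the following holds. For all $a\in\R^{P\times n}$ and $0\prec\Sigma\preceq1$, the input $Z'=a+\Sigma^{1/2}\zeta$ satisfies
\begin{equation}\label{eq:info}
\PP\big(\mathsf Y(Z',\chi)\in\cdot\,,\ (Z',\chi)\in\cA\big)\le e^{\kappa D}(\det\Sigma)^{-\beta D/2}\,\nu(\cdot).
\end{equation}
\end{assumption}

For instance, the assumption holds with $\beta=0$ for every channel whose output takes at most $e^{\kappa D}$ values. Positive values of $\beta$ accommodate noiseless real labels.

Let $\cQ=\{Q:0\preceq Q\prec1\}$ be the set of overlaps, and let $\cQ_D$ be its finite subset of matrices with entries in $\mathbb Z/D$. For $Q\in\cQ$ define
\[
\omega_Q=Q^{1/2}Z+(1-Q)^{1/2}\zeta,\qquad
\iota_D(Q)=\frac1D\log\frac{d\PP_{\omega_Q|Y}}{d\gamma}(\omega_Q),\qquad
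J(Q)=-\frac12\log\det(1-Q)-\frac12\Tr Q .
\]
The information density $\iota_D$ depends on the channel alone and does not involve the design $X$.

For $R\succeq0$ we allow the side information $S_R=\sqrt D\,R^{1/2}U+\zeta$, and we define the free entropy
\[
\ell_D(R)=\frac1D\log\frac{d\PP_{X,S_R|Y}}{d\gamma}(X,S_R).
\]
Densities are set to $+\infty$ on singular parts. Up to a term depending only on $Y$, $\ell_D(0)$ is the normalized log-partition function of the posterior. Its mean is $\cI(X;Y)/D$.

\begin{theorem}[Replica formula for general channels]\label{thm:main}
Suppose that Assumption~\ref{as:info} holds.
\begin{enumerate}
\item[(i)] For every bounded sequence $R_D\succeq0$,
\begin{equation}\label{eq:main}
\ell_D(R_D)-\max_{Q\in\cQ_D}\Big\{\iota_D(Q)-J(Q)+\tfrac12\Tr R_DQ\Big\}\longrightarrow0\quad\text{in probability.}
\end{equation}
\item[(ii)] Suppose that $\iota_D(Q)$ converges in probability to a constant $\psi(Q)$ for each $Q\in\cQ$. Then $\psi$ is continuous and $\psi\le C+\beta J$ for a constant $C$. If $R_D\to R$, then $\ell_D(R_D)$ converges in probability to
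\begin{equation}\label{eq:Phi}
\Phi(R)=\max_{Q\in\cQ}\Big\{\psi(Q)-J(Q)+\tfrac12\Tr RQ\Big\}.
\end{equation}
\item[(iii)] If in addition $\psi-J$ has a unique maximizer $Q^\star$, then
\begin{equation}\label{eq:estimation}
\frac1{D^2}\E\big\|W^\top W-\E[W^\top W\mid X,Y]\big\|^2\longrightarrow P-\|Q^\star\|^2 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:family} and~\ref{app:main}. In (i), both terms may remain random in the limit. This happens, for example, if the channel erases all the labels with probability $1/2$.

The condition $\beta<1$ is sharp. Take $P=1$, $n=D$ and $Y=Z$. Then \eqref{eq:info} holds with $\beta=1$, and the maximum in \eqref{eq:main} is bounded in probability. However $\ell_D(0)=+\infty$, because $\|YX^{-1}\|=1$ almost surely.

For SMI models the function $\psi$ can be computed from one sequence.

\begin{assumption}\label{as:SMI}
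The data are $N$ samples from \eqref{eq:SMI}, with $N\to\infty$, $N=O(D)$ and $\Delta=O(1)$. The link is measurable and $\|g\|\le1$. Either the prior is orthonormal, or it is Gaussian and $M=o(D)$. One of the following holds:
\begin{enumerate}
\item[(a)] $N=O(D\Delta)$;
\item[(b)] $\Delta=0$ and $g$ takes at most $e^{O(D/N)}$ values;
\item[(c)] $\Delta=0$, $M$ and $g$ are fixed, $g$ is real-analytic, and $N/D\to\alpha<\alpha_c$, with $\alpha_c$ defined in \eqref{eq:alphac}.
\end{enumerate}
\end{assumption}

Let $z\in\R^{P\times M}$ be standard Gaussian, $y=g(z)+\sqrt\Delta\,\xi$ and $\omega^1_Q=Q^{1/2}z+(1-Q)^{1/2}\zeta$. Put
\[
\Psi_D(Q)=\frac ND\,\cI(\omega^1_Q;y).
\]

\begin{theorem}[Optimal errors of SMI models]\label{thm:errors}
Under Assumption~\ref{as:SMI}, every subsequence has a further subsequence along which $\Psi_D$ converges pointwise to some $\psi$. Along any such subsequence, $\ell_D(0)\to\max_{\cQ}(\psi-J)$ in probability. If the maximizer $Q^\star$ is unique, then \eqref{eq:estimation} holds, and for a fresh sequence $x$,
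\begin{equation}\label{eq:prediction}
\E\Big\|g\Big(\frac{Wx}{\sqrt D}\Big)-\E\Big[g\Big(\frac{Wx}{\sqrt D}\Big)\,\Big|\,X,Y,x\Big]\Big\|^2
=\E\big\|g(z)-\E[g(z)\mid\omega^1_{Q^\star}]\big\|^2+o(1).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:errors}. If $M,g,\Delta$ are fixed and $N/D\to\alpha$, then $\psi(Q)=\alpha\cI(\omega^1_Q;y)$ and no subsequence is needed. With $\Delta>0$ and $g\in\mathcal C^2$, this special case is the setting of the proof of \citet[Theorem 2.1]{troiani2025}.

We write the potential as a single maximum, as in their replica computation. The right side of \eqref{eq:prediction} equals $\E\|g(z)\|^2-\E[g(z)\cdot g(z')]$, where the standard Gaussian matrices $z,z'$ have cross-covariance $Q^\star$ in each column. Their printed formula has $\sqrt{Q^\star}$ in this place, which appears to be a misprint.

\subsection{Noiseless labels: exact-recovery thresholds}

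Let $g$ be a fixed real-analytic link. For a subspace $E\subseteq\R^P$, let $\rk(E)$ be the maximal rank of the differential $dg(z)$ restricted to $E\otimes\R^M$. By analyticity, this rank is attained on an open set of full measure. Define
\begin{equation}\label{eq:alphac}
\eq(E)=\rk(\R^P)-\rk(E^\perp),\qquad G_\alpha(E)=\alpha\eq(E)-\dim E,\qquad
\alpha_c=\min_{E:\,\eq(E)>0}\frac{\dim E}{\eq(E)} .
\end{equation}
Locally, one label provides $\eq(E)$ equations that involve only the indices in $E$. Thus $G_\alpha(E)$ is the excess of such equations over unknowns, per dimension.

\begin{theorem}[Exactly recoverable directions]\label{thm:exact}
Let the prior be orthonormal, $\Delta=0$ and $N/D\to\alpha>0$. Put $\psi(Q)=\alpha\cI(\omega^1_Q;y)$.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha_c$, then $\sup_{\cQ}(\psi-J)=+\infty$.
\item[(ii)] For all but finitely many $\alpha$, the function $G_\alpha$ has a unique maximizer $E_\alpha$. Whenever it does, for every $\varepsilon>0$ and every unit vector $b\in\R^P$, the error
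\[
\E\big\|b^\top U-\E[b^\top U\mid X,Y,S_\varepsilon]\big\|^2
\]
tends to zero if $b\in E_\alpha$, and has a positive limit inferior if $b\notin E_\alpha$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:noiseless}. By (i), case (c) of Theorem~\ref{thm:errors} covers every $\alpha\ne\alpha_c$ at which the noiseless variational problem has a maximizer. The side information in (ii) breaks symmetries of the link, as it does for the weak-recovery thresholds of \citet{troiani2025}. The subspace $E_\alpha$ does not depend on its strength.

\section{Consequences for deep attention models}

\subsection{Long contexts}

Suppose that the label is one row of the attention matrix \eqref{eq:attention}, observed with a fixed noise $\Delta>0$. This row is a probability vector, so its norm is at most one for every $M$. Theorem~\ref{thm:errors} therefore applies with $N$ proportional to $D$, at any fixed depth and ranks. It allows every context length under the orthonormal prior, and $M=o(D)$ under the Gaussian prior. The same holds for a noiseless classifier with a bounded number of classes computed from the attention matrix. No estimate on the derivatives of the network is required.

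Under the Gaussian prior, a sequence with $M\gg D$ tokens resolves the fluctuations of $\Gamma$, and a general link may depend on them. The free entropy is then still given by \eqref{eq:main}.

\subsection{Layer-wise exact recovery}

\begin{corollary}\label{cor:attention}
Consider the noiseless model \eqref{eq:attention} with $L\ge2$ rank-one layers, $M\ge2$ and $c>0$. Then $\alpha_c=\min(1,L/M)$. In the sense of Theorem~\ref{thm:exact}(ii):
\begin{itemize}
\item If $L\le M$, no layer is recovered exactly for $\alpha<L/M$, and all are for $\alpha>L/M$.
\item If $L>M$, no layer is recovered exactly for $\alpha<1$. Only the last one is for $1<\alpha<\frac{L-1}{M-1}$. All are for $\alpha>\frac{L-1}{M-1}$.
\end{itemize}
\end{corollary}

The ranks are computed in Appendix~\ref{app:attention}. For the example $L=M=2$ of \citet{troiani2025}, Theorem~\ref{thm:errors} applies at $\Delta=0$ for all $\alpha<1$, after rescaling $g$ by a constant. This range contains both of their weak-recovery thresholds, approximately $0.14$ and $0.79$. For $L=3$ and $M=2$, the exact-recovery thresholds are $1$ and $2$.

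They conjecture that in deep models the last layer is weakly recovered first, and that the other layers share a threshold. For $L>M$, the corollary proves the analogous statement for exact recovery. It does not settle their conjecture, which concerns weak recovery by message passing.

\section{Discussion and conclusions}

For Gaussian inputs and a fixed number of indices, the replica formula requires no structure of the channel beyond the information bound \eqref{eq:info}. Long sequences and noiseless labels are two instances of this fact.

Several questions remain. We keep $P$ fixed, and we obtain no rate of convergence. As in \citet{troiani2025}, the error formulas assume a unique maximizer. Above $\alpha_c$ we identify the directions whose error vanishes, but not the value of the error in the other directions. Our results are information-theoretic, and it remains to determine what message passing achieves when $M$ grows with $D$.

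\appendix

\section{The interpolating family}\label{app:family}

Constants $C$ never depend on $D$ or $n$. We use three standard facts.
\begin{itemize}
\item If $\phi$ is $k$-Lipschitz, then $\log\E e^{\phi(\zeta)}\le\E\phi(\zeta)+k^2/2$ \citep[Theorem 5.5]{blm}.
\item If $\cL'\ge0$ and $\int\cL'\,d\gamma\le1$, then $\int\log\cL'\,d\PP\le\KL(\PP\|\gamma)$. This is Gibbs' inequality.
\item If $\cL$ is the density of a finite measure $\PP$ and $\cL'$ is as above, then
\begin{equation}\label{eq:basic}
\PP(\cL<e^{-s}\cL')\le e^{-s}.
\end{equation}
\end{itemize}

\subsection{Side information and the overlap}

The next lemma is a version of the overlap bound of \citet{reeves2020}. We include a proof in the form that we need.

Let $U$ be any random matrix with $P$ orthonormal rows, and let $\mathcal G$ be any observation. Put $m=\E[U|\mathcal G]$ and $q=\E mm^\top$, and let $U'$ be a conditionally independent copy of $U$ given $\mathcal G$. For $A\succeq0$, let $q_A$ be the value of $q$ when $S_A=\sqrt DA^{1/2}U+\zeta$ is also observed. Let $\Lambda_A=D^{-1}\log\frac{d\PP_{S_A|\mathcal G}}{d\gamma}(S_A)$. Fix a finite set $\mathcal B$ of matrices $0\preceq A\preceq1$ that spans the symmetric matrices.

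\begin{lemma}\label{lem:overlap}
The matrix $q_A$ is increasing in $A$. For bounded $A$, the variable $\Lambda_A$ is bounded in $L^2$, and
\begin{equation}\label{eq:immse}
\Tr Aq\le2\E\Lambda_A\le\Tr Aq_A .
\end{equation}
For $\delta\in(0,1]$, with $C$ depending only on $P$,
\begin{equation}\label{eq:overlap}
\E\|UU'^\top-q\|\le C\Big[\sqrt{\Tr(q_\delta-q)}+\frac1{\sqrt{\delta D}}+\frac1\delta\max_{A\in\mathcal B}\E|\Lambda_{\delta A}-\E\Lambda_{\delta A}|\Big].
\end{equation}
\end{lemma}

\begin{proof}
If $A\preceq A'$, then $S_A$ can be simulated from $S_{A'}$. This gives monotonicity. Now observe $S_A$ in continuous time, as a Brownian motion on $[0,1]$ with drift $\sqrt DA^{1/2}U$. Let $m_s$ be the posterior mean at time $s$. The likelihood-ratio formula of \citet{kailath} reads
\[
\Lambda_A=\frac12\int_0^1\Tr(Am_sm_s^\top)\,ds+\frac1{\sqrt D}\int_0^1A^{1/2}m_s\cdot d\mathsf B_s ,
\]
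where $\mathsf B$ is the innovation Brownian motion. This gives \eqref{eq:immse} and the $L^2$ bound.

Put $\epsilon=\Tr(q_\delta-q)$ and apply the formula to $\delta A$ with $A\in\mathcal B$. By orthogonality, $\E\|m_s-m\|^2\le\epsilon$. Hence
\[
\E\big|\Tr(Amm^\top)-2\Lambda_{\delta A}/\delta\big|\le C\sqrt\epsilon+C(\delta D)^{-1/2}.
\]
So $\E\|mm^\top-q\|$ obeys the bound in \eqref{eq:overlap}.

Let $\lambda$ be the top eigenvalue of the covariance of the vectorized $U$ given $\mathcal G$. The observation $S_\delta$ estimates the corresponding component of $U$ with squared error $1/(\delta D)$. It therefore lowers the total error by at least $\lambda-1/(\delta D)$, and $\E\lambda\le\epsilon+1/(\delta D)$. Finally, the $(i,j)$ entry of $UU'^\top-mm^\top$ is $(U_i-m_i)\cdot U_j'+m_i\cdot(U_j'-m_j)$. Its conditional second moment is at most $2\lambda$.
\end{proof}

\subsection{Definition of the family}

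We shall modify the conditional laws $\mu_y$ of $Z$ given $Y=y$. We therefore consider an arbitrary pair $(Y,Z)$, in which $Z$ need not be Gaussian. Let $\gamma_{a,\Sigma}$ be the law of $a+\Sigma^{1/2}\zeta$, and set
\[
H_y(a,\Sigma)=\int\frac{d\gamma_{a,\Sigma}}{d\gamma}\,d\mu_y .
\]
This function solves the heat equation: $\E H_y(a+\Sigma'^{1/2}\zeta,\Sigma)=H_y(a,\Sigma+\Sigma')$.

Let $\Theta=\{(t,B,R):t\ge0,\ B,R\succeq0,\ t+B\prec1\}$. For $\theta\in\Theta$, and also for $\theta=(1,0,R)$, define an experiment as follows. Draw $U$ uniformly and independently of $(Y,Z)$. Draw $(X,\omega)$ as a standard Gaussian pair conditioned on
\[
\sqrt t\,UX+B^{1/2}\omega+(1-t-B)^{1/2}\zeta=Z,
\]
and draw $S=S_R$. Let $\cL_\theta$ be the density of $(X,\omega,S)$ given $Y$, with respect to $\gamma$. Put
\[
\ell_\theta=D^{-1}\log\cL_\theta,\qquad\bar\ell_\theta=\E[\ell_\theta\mid Y,Z],\qquad F_D(\theta)=\E\ell_\theta .
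\]
Thus $\ell_D(R)=\ell_{(1,0,R)}$ and $\iota_D(Q)=\ell_{(0,Q,0)}$. For $\theta\in\Theta$, Bayes' rule gives
\begin{equation}\label{eq:L}
\cL_\theta=\E_u\Big[H_Y(a_u,1-t-B)\,e^{\sqrt D\,R^{1/2}u\cdot S-\frac D2\Tr R}\Big],\qquad a_u=\sqrt t\,uX+B^{1/2}\omega,
\end{equation}
where $u$ is uniform with orthonormal rows. The same pair $(Y,Z)$ defines these experiments in any other dimension $d$.

Suppose that $\theta\preceq\theta'$ componentwise. The experiment $\theta$ is obtained from $\theta'$ by maps of the form $v\mapsto Av+(1-AA^\top)^{1/2}\zeta$. For $X$, $\omega$ and $S$ one takes, respectively, $A=\sqrt{t/t'}$, $B^{1/2}B'^{-1/2}$ and $R^{1/2}R'^{-1/2}$, with pseudo-inverses. These maps preserve $\gamma$. In this coupling, therefore,
\begin{equation}\label{eq:monotone}
\E e^{D(\ell_\theta-\ell_{\theta'})}\le1 .
\end{equation}

\subsection{Estimates independent of the number of tokens}

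Call a sequence of pairs \emph{regular} if there are constants $\kappa,\beta$ such that, for all $y$, $a$ and $0\prec\Sigma\preceq1$,
\begin{equation}\label{eq:regular}
\mu_y\ge e^{-\kappa D}\gamma,\qquad H_y(a,\Sigma)\le e^{\kappa D}(\det\Sigma)^{-\beta D/2}.
\end{equation}
Let $\langle\cdot\rangle$ be the average over independent samples $u,u'$ from the posterior of $U$ in the experiment $\theta$. Define
\[
v_u=D^{-1/2}\nabla_a\log H_Y(a_u,1-t-B),\qquad q(\theta)=\E\langle u\rangle\langle u\rangle^\top,\qquad\hat q(\theta)=\E\langle v_u\rangle\langle v_u\rangle^\top .
\]
By the coupling above, $q$ is increasing in $\theta$. Since $v_u$ does not involve $S$, the matrix $\hat q$ is increasing in $R$. We also set
\begin{equation}\label{eq:legendre}
\varphi(R)=\tfrac12\Tr R-\tfrac12\log\det(1+R)=\max_{Q\in\cQ}\{\tfrac12\Tr RQ-J(Q)\}.
\end{equation}
The maximum is attained at $Q=1-(1+R)^{-1}$. Both $\varphi$ and $J$ are convex.

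\begin{lemma}\label{lem:regular}
For a regular pair, the following hold with constants uniform on compact subsets of $\Theta$.
\begin{enumerate}
\item[(a)] If $\eta\preceq\Sigma\preceq1$ with $\eta>0$, then $\log H_y(\cdot,\Sigma)$ is $C_\eta\sqrt D$-Lipschitz. In particular $\|v_u\|\le C$, uniformly in $R$.
\item[(b)] $F_D$ is continuously differentiable, with
\[
2\partial_tF_D=\E\langle(uu'^\top)\cdot(v_uv_{u'}^\top)\rangle,\qquad2\nabla_BF_D=\hat q,\qquad2\nabla_RF_D=q .
\]
In particular $F_D$ is $C$-Lipschitz.
\item[(c)] We have $|\bar\ell_\theta|\le C$ and $\PP(|\ell_\theta-\bar\ell_\theta|>s\mid Y,Z)\le2e^{-Ds^2/C}$. If $\theta\preceq\theta'$, then $\E e^{D(\bar\ell_\theta-\bar\ell_{\theta'})}\le1$. For general $\theta,\theta'$,
\[
\E|\bar\ell_\theta-\bar\ell_{\theta'}|\le C\|\theta-\theta'\|+4/D .
\]
\item[(d)] $F_D(0,B,R)=F_D(0,B,0)+\varphi(R)+O(D^{-1/2})$.
\end{enumerate}
\end{lemma}

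\begin{proof}
(a) Write $H_y(a,\Sigma)=\E H_y(a+\sqrt{\eta/2}\,\zeta,\Sigma-\eta/2)$. The integrand lies in $[e^{-CD},e^{CD}]$. Let $\pi$ be the law of $\zeta$ tilted by this integrand, so that $\KL(\pi\|\gamma)\le2CD$. Then $\nabla\log H_y=\sqrt{2/\eta}\,\E_\pi\zeta$, and $\|\E_\pi\zeta\|^2\le2\KL(\pi\|\gamma)$ by Gibbs' inequality.

(b) Write $DF_D=\E_Y\int\cL_\theta\log\cL_\theta\,d\gamma$. Under $\gamma$, the process $(a_u)$ is Gaussian with independent columns, each of covariance $t\,uu'^\top+B$. Differentiate in $(t,B)$ and integrate by parts. This is justified because, for fixed $D$, the function $H_y$ and its derivatives are bounded and $H_y$ is bounded below.

The terms containing $\nabla_a^2H$ have two sources. The covariance of $a_u$ contributes the coefficient $\frac12(dt\,uu^\top+dB)$. The heat equation contributes $-\frac12(dt+dB)$. These cancel, since $uu^\top=I_P$. The remaining term comes from $(x\log x)''=1/x$ and equals
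\[
\tfrac D2\,\E\big\langle(dt\,uu'^\top+dB)\cdot(v_uv_{u'}^\top)\big\rangle .
\]
The three expressions in (b) are continuous in $\theta$ by dominated convergence. The formula for $\nabla_RF_D$ then follows from \eqref{eq:immse}.

(c) By \eqref{eq:L}, $|\log\cL_\theta|\le C(D+\sqrt D\|S\|)$, which bounds $\bar\ell_\theta$. By (a), $\log\cL_\theta$ is a $C\sqrt D$-Lipschitz function of $(X,\omega,S)$. Given $(Y,Z,U)$, this triple is Gaussian with covariance at most the identity. By rotation invariance, the conditional law of $\ell_\theta$ does not depend on $U$. Gaussian concentration gives the tail bound.

The exponential bound follows from \eqref{eq:monotone} and Jensen's inequality. For $\theta\preceq\theta'$ it implies $\E|\bar\ell_\theta-\bar\ell_{\theta'}|\le F_D(\theta')-F_D(\theta)+2/D$. Two general nearby points are compared through a common upper bound.

(d) At $t=0$ the density \eqref{eq:L} factorizes. It remains to show that $\KL(\PP_S\|\gamma)=D\varphi(R)+O(\sqrt D)$. Let $S'=R^{1/2}W+\zeta$ with Gaussian $W$, so that $\KL(\PP_{S'}\|\gamma)=D\varphi(R)$. The variables $S$ and $S'$ are centered with the same covariance, which gives the lower bound. They can be coupled with $\E\|S-S'\|\le C\sqrt D\,\E\|\Gamma^{1/2}-1\|\le C$. The log-density of $S$ with respect to $\gamma$ is $C\sqrt D$-Lipschitz. As in \citet{pw}, we evaluate it at $S'$ instead of $S$, at a cost $C\sqrt D$, and apply Gibbs' inequality.
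\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Self-averaging pairs}

Call a regular pair \emph{self-averaging} if $\ell_\theta-\E\ell_\theta\to0$ in probability in dimension $\lfloor(1-s)D\rfloor$, for every rational $s\in[0,1)$ and every $\theta\in\Theta$ with rational entries. By Lemma~\ref{lem:regular}(c), the convergence then holds in $L^1$, uniformly on compact subsets of $\Theta$.

\begin{proposition}\label{prop:smooth}
Let the pair be self-averaging, with any value of $\beta$, and suppose that $F_D(0,\cdot,0)\to\psi$. Then for $0<t<1$ and $R\succeq0$,
\[
F_D(t,0,R)\longrightarrow\sup_{Q\in\cQ}\{\psi(tQ)-J(Q)+\tfrac12\Tr RQ\}.
\]
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1/2)$. For $\varsigma\in[0,2\eta]$, consider a path $\theta^\varsigma(\tau)=(t(1-\tau),B^\varsigma(\tau),R^\varsigma(\tau))$, $\tau\in[0,1]$, with
\[
B^\varsigma(0)=0,\qquad R^\varsigma(0)=R+\varsigma,\qquad\dot B^\varsigma=t\,\mathsf a,\qquad\dot R^\varsigma=\mathsf b .
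\]
We use two choices of velocities:
\begin{align*}
\text{(I)}\quad&\mathsf a=Q,&&\mathsf b=t\,\hat q(\theta),&&\text{with a fixed }Q\in\cQ;\\
\text{(II)}\quad&\mathsf a=q(\theta),&&\mathsf b=\varrho-R,&&\text{with }\varrho=\big(1-(1-\eta)q(\theta)\big)^{-1}-1 .
\end{align*}
The paths stay in a compact subset of $\Theta$ that does not depend on $D$, and their first two coordinates have sum at most $t$. We build them by Euler's scheme, freezing the velocities at the start of each step. The step is chosen so small that $q$ and $\hat q$ vary by at most $1/D$ during one step.

\emph{Order preservation.} In (I), $B^\varsigma$ does not depend on $\varsigma$, and $\mathsf b$ is increasing in the last coordinate of $\theta$. In (II), both velocities are increasing in $\theta$, because matrix inversion reverses the order. Induction on the steps gives, for $\varsigma'\ge\varsigma$,
\[
B^{\varsigma'}(\tau)\succeq B^\varsigma(\tau),\qquad R^{\varsigma'}(\tau)\succeq R^\varsigma(\tau)+\varsigma'-\varsigma .
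\]

\emph{Concentration.} Take $\delta=\eta^2$ and put $\epsilon(\theta)=\Tr q(\theta+(0,0,\delta))-\Tr q(\theta)$. The function $\varsigma\mapsto\Tr q(\theta^\varsigma(\tau))$ is increasing, with values in $[0,P]$. Its increment over $[\varsigma,\varsigma+\delta]$ is at least $\epsilon(\theta^\varsigma(\tau))$. Averaging over $\varsigma\in[0,\eta]$, we find a value of $\varsigma$ for which $\int_0^1\epsilon(\theta^\varsigma(\tau))\,d\tau\le P\eta$. Fix this value.

Apply Lemma~\ref{lem:overlap} at each point of the path. The variable $\ell_\theta+\Lambda_A$ has the law of $\ell_{\theta+(0,0,A)}$, since $R^{1/2}S_R+A^{1/2}S_A$ is a sufficient statistic. By self-averaging, the last term of \eqref{eq:overlap} is therefore $o(1)$ uniformly. Lemma~\ref{lem:regular}(a,b) yields
\[
\int_0^1|2\partial_tF_D-\Tr q\hat q|\,d\tau\le C\int_0^1\E\langle\|uu'^\top-q\|\rangle\,d\tau\le C\sqrt\eta+o(1),
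\]
with $C$ independent of $\eta$.

\emph{Sum rule.} Up to this error, the derivative of $F_D$ along the path is $\frac12\Tr(-t\,q\hat q+t\,\mathsf a\hat q+\mathsf bq)$. In both (I) and (II) this equals $\frac12\Tr\mathsf{ab}+o(1)$. Lemma~\ref{lem:regular}(b,d) gives
\[
F_D(t,0,R)=\psi(B^\varsigma(1))+\varphi(R^\varsigma(1))-\frac12\int_0^1\Tr\mathsf{ab}\,d\tau+O(\sqrt\eta)+o(1).
\]

In (I), we have $B^\varsigma(1)=tQ$ and $\int\mathsf b=R^\varsigma(1)-R-\varsigma$. By \eqref{eq:legendre}, the first three terms sum to at least $\psi(tQ)-J(Q)+\frac12\Tr RQ$.

In (II), we have $R^\varsigma(1)=\varsigma+\int\varrho$, so convexity gives $\varphi(R^\varsigma(1))\le\int\varphi(\varrho)+P\eta$. The equality case of \eqref{eq:legendre} gives $\varphi(\varrho)-\frac12\Tr\mathsf a\varrho\le-J((1-\eta)\mathsf a)$. Put $Q=(1-\eta)\int\mathsf a\in\cQ$. Since $J$ is convex and $\psi$ is Lipschitz on $\{0\preceq B\preceq t\}$, the first three terms sum to at most $\psi(tQ)-J(Q)+\frac12\Tr RQ+O(\eta)$.

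Let $D\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Removing the smoothing}

The bounds of Lemma~\ref{lem:regular} diverge as $t\to1$. The next lemma shows that a small reduction of the dimension compensates for a small amount of smoothing. Superscripts indicate the dimension.

\begin{lemma}\label{lem:smoothing}
Let the pair be regular with $\beta<1$, and let $R$ be bounded. Fix $s\in(0,1)$ and put $d=\lfloor(1-s)D\rfloor$. There are $t_s<1$ and $C_s$ such that, for $t\in(t_s,1)$ and large $D$,
\[
\E\log\cL^D_{(1,0,R)}\le\E\log\cL^d_{(t,0,RD/d)}+C_s(1-t)D+1 .
\]
In particular $\ell_D(R)$ is almost surely finite.
\end{lemma}

\begin{proof}
Fix $y$. Replacing $Z$ by $\sqrt{t'}Z+\sqrt{1-t'}\zeta$ changes $H(a,\Sigma)$ into $H(\sqrt{t'}a,t'\Sigma+1-t')$. This preserves \eqref{eq:regular} with the same constants, and does not increase the right side. Relative entropy is lower semicontinuous as $t'\to1$. We may therefore assume that $\mu_y$ has a bounded continuous density $f$. Then $H(a,\Sigma)=\E f(a+\Sigma^{1/2}\zeta)$, which also makes sense for singular $\Sigma$.

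\emph{Discarding coordinates.} The law of $\cL^D_{(1,0,R)}$ given $U$ does not depend on $U$. We may thus take $U$ uniform among the frames supported on the first $d$ coordinates. Split $X$, $S$ and $u$ into the first $d$ coordinates and the others. Then $(X_1,S_1)$ is the $d$-dimensional experiment $(1,0,RD/d)$, and $(X_2,S_2)$ is independent noise. Jensen's inequality in $(X_2,S_2)$ gives
\[
\E\log\cL^D_{(1,0,R)}\le\E\log\E_u\big[H(u_1X_1,1-u_1u_1^\top)\,w_u\big],\qquad
w_u=e^{\sqrt DR^{1/2}u_1\cdot S_1-\frac D2\|R^{1/2}u_1\|^2}.
\]
Call $u$ \emph{good} if $1-u_1u_1^\top=u_2u_2^\top\succeq\eta$, and \emph{bad} otherwise. Write the average over $u$ as $\cZ+\cZ'$, the contributions of the good and bad frames.

\emph{Bad frames.} For a unit vector $b$, the variable $\|b^\top u_2\|^2$ has law $\mathrm{Beta}(\frac{D-d}2,\frac d2)$. It is at most $4\eta$ with probability at most $e^{CD}\eta^{sD/2}$. A $\sqrt\eta$-net of the unit sphere of $\R^P$ then gives
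\[
\PP(u\text{ bad})\le C_\eta\,e^{CD}\eta^{sD/2},
\]
where $C$ does not depend on $\eta$. We take $\eta$ small, so this is below $1/2$.

We have $|\log w_u|\le\Xi:=C(D+\sqrt D\|S_1\|)$ and $\E[e^{2\Xi}|U]\le e^{CD}$. Also $\cZ\ge\frac12e^{-\kappa D-\Xi}$. Given $(U,Z)$, the variables $X_1$ and $S_1$ are independent, and with $A=uU^\top$,
\[
\E\big[H(u_1X_1,1-u_1u_1^\top)\mid U,Z\big]=H(AZ,1-AA^\top)\le e^{\kappa D}\det(1-AA^\top)^{-\beta D/2}.
\]
The determinant has Wilks' distribution: it is a product of independent $\mathrm{Beta}(\frac{D-P-i+1}2,\frac P2)$ variables, $i=1,\dots,P$ \citep[Section 8.4]{anderson}. Choose $p>1$ with $p\beta<1$. The negative moment of order $p\beta D/2$ of this product is bounded as $D\to\infty$. H\"older's inequality gives
\[
\E[\cZ'/\cZ]\le e^{CD}\,\PP(u\text{ bad})^{1-1/p}\le1
\]
for a small enough fixed $\eta$ and large $D$. Hence $\E\log(\cZ+\cZ')\le\E\log\cZ+1$.

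\emph{Good frames.} For $t>t_s:=1-\eta/2$, define
\[
\cZ_t(x,S_1)=\E_u\big[\mathbf 1_{u\text{ good}}\,H(u_1x/\sqrt t,\,1-u_1u_1^\top/t)\,w_u\big].
\]
The covariances here are at least $\eta/2$. By Lemma~\ref{lem:regular}(a), $\log\cZ_t$ is $C_s\sqrt D$-Lipschitz in $x$. The heat equation gives
\[
\int\cZ_t\,d\gamma\le1,\qquad\cZ=\E_\zeta\cZ_t(\sqrt tX_1+\sqrt{1-t}\,\zeta,S_1).
\]
By Gaussian concentration in $\zeta$,
\[
\E\log\cZ\le\E\log\cZ_t(\sqrt tX_1+\sqrt{1-t}\,\zeta,S_1)+C_s(1-t)D .
\]
The argument of $\cZ_t$ is the $d$-dimensional experiment $(t,0,RD/d)$. Gibbs' inequality concludes the proof.
\end{proof}

\begin{proposition}\label{prop:selfavg}
Let the pair be regular with $\beta<1$. Suppose that $R_D\to R$ and that $\iota_D(Q)\to\psi(Q)$ in probability for each $Q\in\cQ$. Then $\psi$ is continuous, $\psi\le C+\beta J$, and the maximum in \eqref{eq:main} converges in probability to $\Phi(R)$. If the pair is self-averaging, so does $\ell_D(R_D)$.
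\end{proposition}

\begin{proof}
By Lemma~\ref{lem:regular}(b,c), $F_D(0,\cdot,0)\to\psi$ and $\psi$ is locally Lipschitz. By \eqref{eq:regular}, both $\iota_D$ and $\psi$ are at most $C+\beta J$. The objectives vanish at $Q=0$, so both maxima can be restricted to a fixed compact subset of $\cQ$.

Given $\epsilon>0$, choose a finite subset of $\cQ$ that contains, for each $Q$ in this compact set, some $Q^+\succeq Q$ with $\psi(Q^+)\le\psi(Q)+\epsilon$. By Lemma~\ref{lem:regular}(c), the event $\iota_D(Q)>\iota_D(Q^+)+\epsilon$ has exponentially small probability. A union bound over the polynomially many points of $\cQ_D$ gives the upper bound on the maximum. For the lower bound, take grid points converging to a maximizer of \eqref{eq:Phi} and use Lemma~\ref{lem:regular}(c) again.

Now let the pair be self-averaging. By \eqref{eq:monotone} and Proposition~\ref{prop:smooth} with $t\to1$, we have $\PP(\ell_D(R_D)<\Phi(R)-\epsilon)\to0$. Lemma~\ref{lem:smoothing} and Proposition~\ref{prop:smooth} in dimension $d$ give, for rational $s$,
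\[
\limsup_D\E\ell_D(R_D)\le\sup_{Q\in\cQ}\{\psi(tQ)-(1-s)J(Q)+\tfrac12\Tr RQ\}+C_s(1-t).
\]
Use $\psi(tQ)\le\psi(Q)$, and let $t\to1$ and then $s\to0$. Since $\psi\le C+\beta J$, the resulting bound is $\Phi(R)$. The negative part of $\ell_D(R_D)$ has mean at most $1/D$ by \eqref{eq:basic}. The lower bound in probability and the upper bound in mean therefore give convergence in $L^1$.
\end{proof}

\subsection{General channels: proof of (i) and (ii)}

\paragraph{Changing the conditional law --}
Suppose that measures $\mu_y^*$ satisfy both $\mu_y^*\le2D\mu_y$ and $\mu^*_y\le2D\mu'_y$. Let $\ell_\theta$ and $\ell'_\theta$ be the normalized log-densities built from $\mu$ and $\mu'$. Apply \eqref{eq:basic} in both directions. When $Z$ is drawn from $\mu_Y^*$, the event $|\ell_\theta-\ell'_\theta|>\epsilon$ has mass at most $4De^{-\epsilon D}$. By a union bound over $\cQ_D$, the two versions of the left side of \eqref{eq:main} then differ by $o(1)$, outside a set of vanishing mass. We call this the \emph{transfer bound}.

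\paragraph{Reduction to regular pairs --}
Let $\mu_y^*=\PP(Z\in\cdot\,,(Z,\chi)\in\cA\mid Y=y)$, and let $H_y^*$ be the corresponding function. The left side of \eqref{eq:info} has density $H_y^*(a,\Sigma)$ with respect to $\PP_Y$. Hence, for almost every $y$,
\[
H_y^*(a,\Sigma)\le e^{\kappa D}(\det\Sigma)^{-\beta D/2}\frac{d\nu}{d\PP_Y}(y).
\]
This holds first on a countable dense set of $(a,\Sigma)$, and then everywhere by Fatou's lemma. The last factor exceeds $e^D$ with probability at most $e^{-D}$. Set $\mu_y^*=0$ for all the exceptional $y$.

Complete $(1-e^{-D})\mu_y^*$ to a probability measure by adding a multiple of $\gamma$. The resulting pair is regular, with the same $\beta$. The expected mass of $\mu_Y^*$ tends to one. By the transfer bound, it suffices to prove (i) and (ii) for regular pairs with $\beta<1$.

We record a by-product for Appendix~\ref{app:noiseless}. Suppose that for $\Sigma=1-Q$ and all $a$, the left side of \eqref{eq:info} is at most $e^{Db_D}\nu$. The same argument bounds $H^*_Y$, and \eqref{eq:basic} then gives
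\begin{equation}\label{eq:byproduct}
\PP(\iota_D(Q)\le b_D+2)\to1 .
\end{equation}

\paragraph{Reduction to self-averaging pairs --}
This step slices the index space according to information densities, in the spirit of \citet{han}. Suppose that (i) fails for a regular pair. Along a subsequence, there are then $\epsilon>0$, labels $y_D$ and sets $T_D$ with $\mu_{y_D}(T_D)\ge\epsilon$ that have the following property. Given $Y=y_D$ and any value of $Z$ in $T_D$, the left side of \eqref{eq:main} exceeds $\epsilon$ in absolute value with probability at least $\epsilon$.

Enumerate the countably many pairs $(s,\theta)$ in the definition of self-averaging. Each gives a function $Z\mapsto\bar\ell_\theta(y_D,Z)$, bounded uniformly in $D$. Rounding the first $k$ functions to precision $1/k$ splits $T_D$ into a number of cells bounded independently of $D$. Let $k\to\infty$ slowly and keep the heaviest cell $T_D'$. Then $\mu_{y_D}(T_D')\ge1/D$, and the oscillation of each function on $T_D'$ tends to zero. Define
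\[
\mu^*=\mu_{y_D}(\,\cdot\mid T_D'),\qquad\mu'=(1-e^{-D})\mu^*+e^{-D}\gamma .
\]
The law $\mu'$, with a constant label, is regular with the same $\beta$. It is within $e^{-D}$ of $\mu^*$ in total variation.

Draw $Z$ from $\mu^*$. By Lemma~\ref{lem:regular}(c), each of the enumerated variables $\ell_\theta$ is within $o(1)$ of a deterministic sequence, in probability. By the transfer bound, so is $\ell'_\theta$. This remains true when $Z$ is drawn from $\mu'$. Uniform integrability, from Lemma~\ref{lem:regular}(c), shows that $\mu'$ is self-averaging.

Pass to a subsequence along which $R_D$ and the locally equi-Lipschitz functions $F'_D(0,\cdot,0)$ converge. Proposition~\ref{prop:selfavg} gives \eqref{eq:main} for $\mu'$. By the transfer bound, the original left side of \eqref{eq:main} tends to zero in probability when $Z$ is drawn from $\mu^*$. This contradicts $T_D'\subseteq T_D$ and proves (i). Part (ii) follows from (i) and the first assertion of Proposition~\ref{prop:selfavg}.

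\subsection{The estimation error: proof of (iii)}\label{app:estimation}

Fix $s\in(0,1/3)$ and put $\varepsilon=s^2$. Write $o_s(1)$ for a quantity that vanishes when $D\to\infty$ and then $s\to0$.

\paragraph{With side information --}
Consider the same channel in a dimension $d\in[D,(1+s)D]$, keeping $D$ in the normalizations of $S_R$ and $\ell$. Assumption~\ref{as:info} remains valid. Along a subsequence with $d/D\to\rho$, part (ii) gives the limit
\[
\Phi_\rho(R)=\max_Q\{\psi(Q)-\rho J(Q)+\tfrac12\Tr RQ\}.
\]
For $0\preceq R\preceq s$, all maximizers lie within a distance $\eta(s)$ of $Q^\star$, where $\eta(s)\to0$ by uniqueness and compactness. Hence, for $0\preceq R\preceq R+A\preceq s$,
\[
\big|\Phi_\rho(R+A)-\Phi_\rho(R)-\tfrac12\Tr AQ^\star\big|\le\eta(s)\|A\| .
\]
The increments $\Lambda_A$ of Lemma~\ref{lem:overlap} converge to the increments of $\Phi_\rho$ in probability. Being bounded in $L^2$, they converge in $L^1$.

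Apply \eqref{eq:immse} between $R$ and $R\pm\varepsilon A$, for $A\in\mathcal B$. It shows that $q=Q^\star+o_s(1)$ at both $R=\varepsilon$ and $R=2\varepsilon$. Now use \eqref{eq:overlap} with $\delta=\varepsilon$ and the observation $(X,Y,S)$, where $S=S_\varepsilon$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:conc}
\E\|UU'^\top-Q^\star\|+\E\|Um^\top-Q^\star\|+\E\|mm^\top-Q^\star\|=o_s(1),
\end{equation}
uniformly in $d$. Put $\Pi_S=\E[U^\top U|X,Y,S]$ and $\Pi=\E[U^\top U|X,Y]$. Expanding the squares,
\begin{equation}\label{eq:PiS}
\begin{aligned}
\E\|U^\top U-\Pi_S\|^2&=P-\E\|UU'^\top\|^2=P-\|Q^\star\|^2+o_s(1),\\
\E\|\Pi_S-m^\top m\|^2&=\E\big[\|UU'^\top\|^2-2\|Um^\top\|^2+\|mm^\top\|^2\big]=o_s(1).
\end{aligned}
\end{equation}
Side information can only help. The first line with $d=D$ is therefore the required lower bound on the error of estimating $U^\top U$.

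\paragraph{Without side information --}
We use a chain-rule argument similar to that of \citet{montanari}. Start in dimension $D+k$, with $k=\lfloor sD\rfloor$. Let $V_1,\dots,V_k$ be a uniform orthonormal family orthogonal to the rows of $U$. Given $V_1,\dots,V_j$, the components of $X$ and $S$ along these vectors are independent noise. What remains is the model in dimension $D+k-j$. The chain rule gives
\[
\sum_{j<k}\cI(S;V_{j+1}\mid X,Y,V_1,\dots,V_j)\le\cI(S;U)\le\varepsilon DP/2 .
\]
So there is $d\in(D,D+k]$ such that, in dimension $d$, a uniform unit vector $V$ orthogonal to the rows of $U$ satisfies $\cI(S;V|X,Y)\le Ps$.

For every unit vector $b\in\R^d$, the variable $(d-P)(b\cdot V)^2$ has conditional mean $1-\|Ub\|^2$ given $U$, and conditional second moment at most $3$. Let $\mathrm{TV}$ be the total variation distance between the laws of $V$ given $(X,Y,S)$ and given $(X,Y)$. The Cauchy--Schwarz inequality gives $\|\Pi_S-\Pi\|_{\op}\le C\sqrt{\mathrm{TV}}$. Both matrices are positive semidefinite with trace $P$. By Pinsker's inequality,
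\begin{equation}\label{eq:noside}
\E\|\Pi_S-\Pi\|^2\le2P\,\E\|\Pi_S-\Pi\|_{\op}\le Cs^{1/4}.
\end{equation}
The optimal error in dimension $d$ is thus $P-\|Q^\star\|^2+o_s(1)$. Revealing $d-D$ further vectors shows that the error in dimension $D$ is no larger. Since $\E\|W^\top W/D-U^\top U\|^2=\E\|\Gamma-1\|^2\to0$, this proves \eqref{eq:estimation}. \qed

\medskip
We note one more consequence in this dimension $d$. Let $\hat m=\hat m(X,Y)\in\R^{P\times d}$ minimize $\|\Pi-\hat m^\top\hat m\|$ subject to $\|\hat m\|_{\op}\le1$. By \eqref{eq:PiS} and \eqref{eq:noside}, $\E\|\hat m^\top\hat m-m^\top m\|=o_s(1)$. Exact equality of these matrices would force $m=O\hat m$ for an orthogonal $O$. The rows of $m$ and $\hat m$ span at most $2P$ dimensions, so compactness makes this implication uniform in $d$:
\begin{equation}\label{eq:list}
\E\min_{O\in\mathrm O(P)}\|O\hat m-m\|=o_s(1).
\end{equation}

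\section{Proof of Theorem~\ref{thm:errors}}\label{app:errors}

\subsection{The information bound}

In case (a), let $\nu_0=\mathcal N(0,\Delta I_K)$ and $\nu=\nu_0^{\otimes N}$. Given the pre-activations, the log-density of $Y$ with respect to $\nu$ is
\[
\sum_{i\le N}\Big(\frac{\|g_i\|^2}{2\Delta}+\frac{g_i\cdot\xi_i}{\sqrt\Delta}\Big),
\]
where $g_i$ is the noiseless $i$-th label. Let $\cA$ be the event that this sum is at most $\kappa D$. For large $\kappa$ its probability tends to one, and \eqref{eq:info} holds with $\beta=0$.

In case (b), let $\nu_0$ be uniform on the range of $g$, and let $\cA$ be the whole space. Case (c) is treated after Lemma~\ref{lem:density}.

\subsection{Concentration of the information density}

Fix $Q\in\cQ$ and consider first the orthonormal prior. Then $D\iota_D(Q)$ is a sum of $N$ independent copies of the information density $j$ of $(\omega_Q^1,y)$.

In cases (a) and (b), put $\bar\jmath=\log\frac{d\PP_{y|z}}{d\nu_0}(y)$. In case (c), put $\bar\jmath=\log\frac{d\PP_{\omega^1_Q|z}}{d\gamma}(\omega^1_Q)$. Inequality \eqref{eq:basic} holds for any reference measure. It gives $\PP(j<-s)\le e^{-s}$ and $\PP(j>\bar\jmath+2s)\le2e^{-s}$. In all three cases $N\bar\jmath/D$ is uniformly sub-exponential, and so $Nj/D$ is too. Bernstein's inequality gives
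\begin{equation}\label{eq:bernstein}
\PP(|\iota_D(Q)-\Psi_D(Q)|>\epsilon)\le2e^{-N/C_\epsilon}.
\end{equation}

Let $\PP_0$ and $\PP_1$ be the laws of $(\omega_Q,Y)$ under the orthonormal and Gaussian priors. They are the images of the laws of $(\omega_Q,Z)$ and $(\omega_Q,\Gamma^{1/2}Z)$ under the same kernel. Given $\Gamma$, the latter laws are Gaussian with $n$ independent nondegenerate columns. The relative entropy of one column is $O(\|\Gamma-1\|^2)$ near $\Gamma=1$, and at most $C(1+\|\Gamma\|+|\log\det\Gamma|)$ everywhere. Its mean is $O(1/D)$. By convexity,
\[
\KL(\PP_1\|\PP_0)=O(NM/D)=o(N).
\]
The entropy inequality $\PP_1(T)\log(1/\PP_0(T))\le\KL(\PP_1\|\PP_0)+\log2$ shows that the event in \eqref{eq:bernstein} has vanishing $\PP_1$-probability.

The two versions of $D\iota_D(Q)$ differ by the log-likelihood ratio of $\PP_1$ to $\PP_0$, minus that of their $Y$-marginals. Each has $L^1(\PP_1)$ norm at most $\KL(\PP_1\|\PP_0)+2=o(D)$. So under either prior, $\iota_D(Q)-\Psi_D(Q)\to0$ in probability.

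For the regular pair built in Appendix~\ref{app:main}, this implies $F_D(0,Q,0)-\Psi_D(Q)\to0$. Lemma~\ref{lem:regular}(b) then provides the convergent subsequences. Theorem~\ref{thm:main} gives the free entropy and \eqref{eq:estimation}.

\subsection{The prediction error}

For $\|A\|_{\op}\le1$, let $\cK(A)=\E[g(z)\cdot g(z')]$, where $z,z'$ are jointly Gaussian standard matrices with independent columns of cross-covariance $A$. Then $|\cK|\le1$. The Hermite expansion gives
\[
\cK(A)=\sum_kg_k\cdot(A\otimes I_M)^{\otimes k}g_k,\qquad\sum_k\|g_k\|^2\le1 .
\]
Thus $\cK$ is Lipschitz on $\{\|A\|_{\op}\le\rho\}$ for each $\rho<1$, with constant $\sup_kk\rho^{k-1}$, uniformly in $M$ and $g$. We fix $\rho>\|Q^\star\|_{\op}$.

On this set, multiplying $z$ or $z'$ by $\Gamma^{1/2}$ changes their joint law by $O(\sqrt M\|\Gamma-1\|)$ in total variation. This tends to zero in probability, so we may replace $\Gamma$ by $1$ when computing the risks below. The right side of \eqref{eq:prediction} is $\cK(1)-\cK(Q^\star)$.

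\emph{Lower bound.} With the side information of Appendix~\ref{app:estimation}, the optimal prediction error is $\cK(1)-\E\cK(UU'^\top)+o_s(1)$. By \eqref{eq:conc} this is $\cK(1)-\cK(Q^\star)+o_s(1)$.

\emph{Upper bound.} Set aside $\lfloor\sqrt N\rfloor$ samples. The others satisfy Assumption~\ref{as:SMI} with the same $\psi$. Let $d$ and $\hat m$ be given by \eqref{eq:list} for these remaining samples. The statistician can move all samples and the test input to dimension $d$, by appending Gaussian coordinates and applying one uniform rotation. Such randomization cannot improve on the Bayes error.

For $a\in\R^{P\times d}$ with $\|a\|_{\op}\le1$, define the predictor $\hat g_a(x)=\E_\zeta\,g(ax+(1-aa^\top)^{1/2}\zeta)$. It satisfies
\[
\E_x\|g(Ux)-\hat g_a(x)\|^2=\cK(1)-2\cK(Ua^\top)+\cK(aa^\top).
\]
Let $a=O\hat m$, with $O$ ranging over a finite $s$-net of $\mathrm O(P)$. By \eqref{eq:conc} and \eqref{eq:list}, the best of these predictors has expected risk at most $\cK(1)-\cK(Q^\star)+o_s(1)$.

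Choose among them by minimizing the average of $\|\hat g_a(x_i)\|^2-2y_i\cdot\hat g_a(x_i)$ over the samples set aside. Given the weights and the candidates, these terms are independent with variance $O(1+\Delta)$. Their mean is the risk minus a quantity that does not depend on $a$. The number of candidates is fixed, so the selection costs $o(1)$. Letting $s\to0$ proves \eqref{eq:prediction}. \qed

\section{Noiseless analytic links and proof of Theorem~\ref{thm:exact}}\label{app:noiseless}

In this appendix $M$ and $g$ are fixed, constants may depend on them, and $r=\rk(\R^P)$. We write $\Pi_E$ for the orthogonal projection onto $E$.

\subsection{An upper bound on the density of the labels}

For $O\in\mathrm O(P)$, let $E_k(O)$ be the span of its first $k$ columns. Write a covariance $0\prec\Sigma\preceq2$ as $O\,\mathrm{diag}(v_1,\dots,v_P)\,O^\top$ with $v_1\le\dots\le v_P$. Put $\lambda_k=\log(2/v_k)$ and $\lambda_{P+1}=0$. Then
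\begin{equation}\label{eq:abel}
\sum_kk(\lambda_k-\lambda_{k+1})=-\log\det(\Sigma/2).
\end{equation}

\begin{lemma}\label{lem:density}
Let $\mathcal O\subseteq\mathrm O(P)$ be compact and let $\delta\in(0,1)$. There are a constant $C$, a probability measure $\nu_0$ and sets $\cA_N\subseteq(\R^{P\times M})^N$ with the following properties. Under either prior, the pre-activations $\Gamma^{1/2}Z$ lie in $\cA_N$ with probability tending to one. For every $\Sigma$ as above with $O\in\mathcal O$, there is $O'\in\mathcal O$ with $\|O-O'\|\le\delta$ such that, for all $N$ and $a$, the input $(z_1,\dots,z_N)=a+\Sigma^{1/2}\zeta$ satisfies
\[
\PP\big((g(z_i))_i\in\cdot\,,\ (z_i)_i\in\cA_N\big)\le\exp\Big(CN+\frac N2\sum_k\big(\eq(E_k(O'))+\delta\big)(\lambda_k-\lambda_{k+1})\Big)\,\nu_0^{\otimes N}.
\]
\end{lemma}

\begin{proof}
\emph{A local bound.} Fix $O'\in\mathcal O$ and write $E_k=E_k(O')$. Take a point $z^0$ at which $dg$ attains all the ranks $\rk(E_k^\perp)$, $0\le k\le P$. Such points form a set of full measure. Use the entries of $O'^\top z$ as coordinates, indexed by $(k,j)\in[P]\times[M]$.

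Select coordinates with linearly independent partial derivatives greedily, starting from $k=P$. This gives a set $\mathcal S$ of $r$ coordinates, of which $\rk(E_k^\perp)$ have first index larger than $k$. Hence $\eq(E_k)$ of them have first index at most $k$.

Choose a linear map $\pi:\R^K\to\R^r$ such that the Jacobian of $\pi\circ g$ at $z^0$ in the selected coordinates is $I_r$. Take a small ball $\mathsf B$ around $z^0$ and a small neighbourhood of $O'$. For $z\in\mathsf B$ and $O$ in this neighbourhood, the corresponding Jacobian in the coordinates $O^\top z$ is within $1/2$ of $I_r$ in operator norm. So $\pi\circ g$ is injective, with Jacobian determinant at least $2^{-r}$, on each slice of $\mathsf B$ obtained by fixing the unselected coordinates. By the constant rank theorem, we may also assume that $g$ is a function of $\pi\circ g$ on $\mathsf B$.

Under the law in the statement, the entries of $O^\top z_i$ are independent, with variances $v_k$. Condition on the unselected entries and change variables. For a finite measure $\nu_{\mathsf B}$ that does not depend on $a$ or $\Sigma$, we obtain
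\begin{equation}\label{eq:local}
\PP(g(z_i)\in\cdot\,,\ z_i\in\mathsf B)\le\exp\Big(\frac12\sum_{(k,j)\in\mathcal S}\lambda_k\Big)\nu_{\mathsf B}
=\exp\Big(\frac12\sum_k\eq(E_k)(\lambda_k-\lambda_{k+1})\Big)\nu_{\mathsf B}.
\end{equation}

\emph{Compactness.} Choose finitely many such balls, whose union $\Omega_{O'}$ has Gaussian measure greater than $1-\delta/(2PM)$. Then \eqref{eq:local} holds for all of them on one neighbourhood of $O'$, which we take of radius at most $\delta$. Cover $\mathcal O$ by finitely many of these neighbourhoods.

Let $\cA_N$ be the set where $\sum_i\|z_i\|^2\le2PMN$ and where, for each of the finitely many centres $O'$, at most $\delta N/(PM)$ of the $z_i$ lie outside $\Omega_{O'}$. Its probability tends to one, by the law of large numbers and because $\Gamma\to1$.

\emph{The product bound.} Sum over the at most $2^N$ possible sets of samples lying outside $\Omega_{O'}$. For these samples, bound the law of $z_i$ by $Ce^{PM\lambda_1/2}e^{\|z_i\|^2/2}\gamma$. On $\cA_N$, the product of these factors is at most $e^{CN+\delta N\lambda_1/2}$. For the other samples use \eqref{eq:local}. Take $\nu_0$ proportional to the sum of the finitely many $\nu_{\mathsf B}$ and the image of $\gamma$ under $g$. Since $\lambda_1=\sum_k(\lambda_k-\lambda_{k+1})$, the claim follows.
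\end{proof}

\paragraph{Case (c) of Theorem~\ref{thm:errors} --}
Take $\mathcal O=\mathrm O(P)$ and $\cA=\{\Gamma^{1/2}Z\in\cA_N,\ \frac12\preceq\Gamma\preceq2\}$. Given $\Gamma$, apply the lemma to the covariance $\Gamma^{1/2}\Sigma\Gamma^{1/2}$, whose determinant is at least $2^{-P}\det\Sigma$. We have $\eq(E_k)\le k/\alpha_c$. By \eqref{eq:abel}, the bound \eqref{eq:info} holds for large $D$ with $\beta=(\alpha+\delta)(\alpha_c^{-1}+\delta)$. This is less than one for small $\delta$.

\subsection{A lower bound on the information: proof of (i)}

\begin{lemma}\label{lem:lower}
For $Q=(1-v)\Pi_E$ and $v\to0$, we have $\cI(\omega_Q^1;y)\ge\frac12(\eq(E)-o(1))\log(1/v)$.
\end{lemma}

\begin{proof}
The map $\tilde g(z)=(\Pi_Ez,g(z))$ has maximal rank $\tilde r=M\dim E+r-\eq(E)$. Choose a compact set $\Omega$ with $\gamma(\Omega)\ge1-\delta$ on which $g$ and $\tilde g$ have maximal rank. By the constant rank theorem, $\tilde g(\Omega)$ is covered by $O(\rho^{-\tilde r})$ balls of radius $\rho$. Also, for any ball $\mathsf B$ of radius $\rho$, we have $\gamma(\Omega\cap g^{-1}\mathsf B)=O(\rho^r)$.

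Let $T$ be the event that $z\in\Omega$ and that $(Q^{1/2}\omega^1_Q,y)$ lies within $C\sqrt v$ of $\tilde g(\Omega)$. The difference $\Pi_Ez-Q^{1/2}\omega_Q^1$ is Gaussian with covariance $v\Pi_E$ in each column. So $\PP(T)\ge1-2\delta$ for large $C$.

Now make $\omega_Q^1$ independent of $(y,\mathbf 1_\Omega(z))$. The variable $Q^{1/2}\omega_Q^1$ has a bounded density on $E\otimes\R^M$. The probability of $T$ becomes
\[
O\big(v^{-\tilde r/2}\,v^{(M\dim E+r)/2}\big)=O(v^{\eq(E)/2}).
\]
The entropy inequality gives $\cI(\omega_Q^1;y,\mathbf 1_\Omega(z))\ge\frac12(1-2\delta)\eq(E)\log(1/v)-C$. Removing the indicator costs at most $\log2$.
\end{proof}

Since $J((1-v)\Pi_E)\le\frac12\dim E\,\log(1/v)$, the function $\psi-J$ is unbounded as soon as $G_\alpha(E)>0$ for some $E$. This proves (i).

\subsection{Proof of (ii)}

\paragraph{Uniqueness --}
The rank of a linear map restricted to a subspace is submodular in the subspace. Hence $G_\alpha$ is supermodular, and the sum of two maximizers is a maximizer. Two subspaces of different dimensions can have the same value of $G_\alpha$ for only finitely many $\alpha$. For all other $\alpha$, the maximizer is therefore unique.

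Write $E=E_\alpha$ and $G^\star=G_\alpha(E)$. As $G_\alpha$ takes finitely many values, there is $\delta_0>0$ with $G_\alpha(E')\le G^\star-2\delta_0$ for every $E'\ne E$. In each model below the samples are independent with a fixed law, so $\iota_D$ converges by the law of large numbers.

\paragraph{Directions in $E$ --}
We may assume $E\ne0$, so that $G^\star\ge2\delta_0$. Replace $X$ by $\sqrt tX+\sqrt{1-t}\,\zeta$, which can only increase the error. In terms of the new design, the pre-activations are $\sqrt tZ+\sqrt{1-t}\,\zeta$. For any input their Lebesgue density is at most $C_t^N$. Restricting their squared norm to at most $2PMN$ shows that Assumption~\ref{as:info} holds with $\beta=0$.

The limit of $\iota_D(Q)$ in this model is $\psi(tQ)$. Let $Q_t$ maximize $\psi(tQ)-J(Q)$. By Theorem~\ref{thm:main}(ii), the limiting free entropy grows by at least $\frac\varepsilon2b^\top Q_tb$ between $R=0$ and $R=\varepsilon bb^\top\preceq\varepsilon$. By \eqref{eq:immse}, the error $1-b^\top qb$ has limit superior at most $1-b^\top Q_tb$. It remains to prove that $b^\top Q_tb\to1$ as $t\to1$, for $b\in E$.

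Put $\bar\lambda=\log\frac2{1-t}$. Testing with $Q=t\Pi_E$ and using Lemma~\ref{lem:lower}, we get
\[
\psi(tQ_t)-J(tQ_t)\ge\psi(tQ_t)-J(Q_t)\ge\tfrac12(G^\star-o(1))\bar\lambda .
\]
Next apply Lemma~\ref{lem:density} with $\mathcal O=\mathrm O(P)$, $\Sigma=1-tQ_t$ and $\alpha\delta\le\delta_0$. Together with \eqref{eq:byproduct} and \eqref{eq:abel}, it gives
\[
\psi(tQ_t)-J(tQ_t)\le C+\frac12\sum_k\big(G_\alpha(E_k(O'))+\delta_0\big)(\lambda_k-\lambda_{k+1}),
\]
where $C$ does not depend on $t$. The differences $\lambda_k-\lambda_{k+1}$ are nonnegative and sum to at most $\bar\lambda$. Each coefficient with $E_k(O')\ne E$ is at most $G^\star-\delta_0$.

Compare the two bounds and let $k=\dim E$. For $t$ close to one we must have $E_k(O')=E$, and $\lambda_k-\lambda_{k+1}\to\infty$. In particular $v_k\to0$. A unit vector $b\in E$ lies within $\delta$ of $E_k(O)$, so $b^\top(1-tQ_t)b\le v_k+\delta^2$. Since $\delta$ is arbitrarily small, $b^\top Q_tb\to1$.

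\paragraph{Directions outside $E$ --}
Choose coordinates in which $E$ is spanned by the last basis vectors, and reveal the corresponding rows of $U$. This can only reduce the error. The other $P'=P-\dim E$ rows form a uniform frame in a known space of dimension $D-\dim E$. They are observed through the labels $\tilde g(z)=(\Pi_Ez,g(z))$, where the independent Gaussian variables $\Pi_Ez$ play the role of $\chi$.

For $E'\supseteq E$, the maximal rank of $d\tilde g$ on $E'\otimes\R^M$ is $M\dim E+\rk(E'\cap E^\perp)$. For a subspace $E_k\subseteq E^\perp$ of dimension $k\ge1$, the equation count of $\tilde g$ is therefore $\widetilde\eq(E_k)=\eq(E+E_k)-\eq(E)$. Consequently
\[
\alpha\,\widetilde\eq(E_k)-k=G_\alpha(E+E_k)-G^\star\le-2\delta_0 .
\]
Apply Lemma~\ref{lem:density} to $\tilde g$, with $\mathcal O=\{O\oplus I_E:O\in\mathrm O(P')\}$ and covariances $\Sigma\oplus I_E$. The terms with $k>P'$ are bounded. For small $\delta$, the reduced model thus satisfies Assumption~\ref{as:info}.

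Let $b\in E^\perp$ be a unit vector. By Theorem~\ref{thm:main}(ii) and \eqref{eq:immse}, the reduced model with side information $S_\varepsilon$ satisfies
\[
\limsup_Db^\top qb\le2\big(\Phi(\varepsilon+bb^\top)-\Phi(\varepsilon)\big)\le b^\top Qb<1,
\]
where $Q\prec1$ is a maximizer for $\Phi(\varepsilon+bb^\top)$. A general $b\notin E$ has a nonzero component in $E^\perp$, and its component in $E$ has been revealed. Its error therefore has a positive limit inferior. \qed

\section{Specialization to deep attention: proof of Corollary~\ref{cor:attention}}\label{app:attention}

The link \eqref{eq:attention} is real-analytic, and $P=L$. For $y=\sigma(p^\top p)$ we have $\log(y_{ii}/y_{ij})=p_i(p_i-p_j)$. Adding the identities for $(1,2)$ and $(2,1)$ gives $(p_1-p_2)^2$. Where $p_1\ne p_2$, the identities then determine $p$ up to sign, as a locally smooth function of $y$.

Put $A=cI_M+\mathbf 1\mathbf 1^\top/M$, which is invertible. At $z=0$ we have $dp=dz_L\,A^{L-1}$. In particular $p_1\ne p_2$ almost everywhere, so the ranks of $g$ are those of $z\mapsto p$. Let $E_0=\{b\in\R^L:b_L=0\}$. The formula for $dp$ at $z=0$ shows that $\rk(E)=M$ whenever $E\not\subseteq E_0$.

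The rows of a softmax sum to one, so $p\mathbf 1=(1+c)^{L-1}z_L\mathbf 1$. Hence $\rk(E_0)\le M-1$.

Conversely, take $b\in E_0$ with $b_l\ne0$, and set $z_k=0$ for all $k\notin\{l,L\}$. The map $p$ is even in each of these $z_k$, so its derivatives in them vanish. At such a point,
\[
p=z_LA^{l-1}\big[cI_M+\sigma(w^\top w)\big]A^{L-1-l},\qquad w=z_lA^{l-1}.
\]
Choose $z_L$ with $z_LA^{l-1}=(1,0,\dots,0)$. Then $p$ is an invertible affine function of the first row of $\sigma(w^\top w)$. The log-ratios of this row are $w_1(w_j-w_1)$, $j=2,\dots,M$, and they have rank $M-1$ when $w_1\ne0$. Thus $\rk(E)=M-1$ for every nonzero $E\subseteq E_0$.

It follows that $\eq(\R^L)=M$, that $\eq(E)=1$ if $E_0^\perp\subseteq E\ne\R^L$, and that $\eq(E)=0$ otherwise. The only possible maximizers of $G_\alpha$ are $0$, the last layer $E_0^\perp$, and $\R^L$. Their values are
\[
0,\qquad\alpha-1,\qquad\alpha M-L .
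\]
Comparing these three values and applying Theorem~\ref{thm:exact} proves the corollary. \qed

\end{document}
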